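# Wide Networks Do Learn Symmetries from Data: A Sharp Threshold in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is shown many classes in every pose and a few classes in a single pose. Will it recognize the latter in poses it has never seen? Perin and Deny argued from the neural tangent kernel that conventional networks cannot make this transfer, and asked whether feature learning changes the answer. We prove that it does.

We study a wide network that ends in a linear embedding and a linear classifier, trained by gradient flow on the cross-entropy with no regularizer. The symmetry is a compact group, finite or continuous, and the learner does not know it. For random classes in high dimension, we solve the training dynamics. The network adds a group-averaged kernel to its initial kernel, with a gain that is an explicit function of the number of classes.

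This gives a closed formula for the error on every unseen pose. In dimension $d$ and at output scale $\beta$, learning the symmetry takes $\beta^2d^{\,j+o(1)}$ classes, where $j$ is the lowest degree of an invariant polynomial. The size of the group does not enter the exponent. For ReLU networks and groups without fixed vectors, we locate a sharp transition. Below it, the true class is ranked last on a positive fraction of poses. Above it, every pose of every class is classified correctly.

## 1. Introduction

Rotating an object changes its appearance according to a rule that is the same for all objects. A learner that extracts this rule from familiar objects needs only one view of a new one. Equivariant architectures are given the rule in advance. Ordinary networks would have to find it in their training data.

Perin and Deny (2025) turned this into a precise test. Classes are orbits of a group. Some orbits are observed entirely, others only in part, and the network is evaluated on the missing poses. They found that in the kernel limit, success depends only on local geometry. They also observed no transition at which a network captures the symmetry. They left open the feature-learning regime and the case of continuous groups. *Can ordinary supervised training discover an unknown group on some classes and apply it to others?*

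We show that it can, in a model that adds one trainable linear layer to their wide network. The decisive resource is the number of classes. *A class seen in one pose receives a logit proportional to $k+\Lambda k_G$, where $k$ is the kernel of the architecture and $k_G$ is invariant under the hidden group.* The gain $\Lambda$ vanishes in the kernel limit and grows without bound with the number of classes. We compute it exactly.

**Outline.** Section 2 reviews earlier work, and Section 3 describes the simplest instance of the result. Section 4 states the theorems. Section 5 discusses their scope. Appendices A to D contain the proofs.

## 2. Prior Work on Symmetries, Transfer, and Training Dynamics

**Experiments show that invariance transfers imperfectly between classes.** It transfers poorly to rare classes (Zhou et al., 2022), and better when training covers more combinations of category and viewpoint (Madan et al., 2022). Perin and Deny (2025) explain such failures by a spectral formula for kernel regression. *We adopt their task and derive a formula for a network whose kernel evolves.*

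**Most theory supplies the group to the learner.** This is the case for invariant kernels (Mei et al., 2021), for fully symmetrized data (Gerken and Kessel, 2024; Maass and Fontbona, 2024), and for the gains from weight sharing and augmentation proved by Waber et al. (2026). Jacot et al. (2025) treat unknown symmetries through generalization bounds within the training distribution. *Here the group is unknown, and the test poses lie outside the training distribution.*

**Stored orbits can confer invariance on new objects.** This idea is due to Anselmi et al. (2013), who construct invariant signatures by pooling over the orbits of templates. *We prove that gradient flow performs such pooling without being designed to.*

**The closest guarantees concern one-shot transfer of embeddings.** Galanti et al. (2022) bound the few-shot error in terms of how well the training classes are clustered. Dikkala et al. (2021) use the architecture studied here, with a frozen ReLU layer as backbone, on a broader family of class manifolds. They analyze minimizers of a reweighted square loss with weight decay. For nonlinear manifolds, they add an explicit penalty on within-class variance. They obtain a sufficient number of classes, quasi-polynomial in the accuracy, for table lookup in the embedding to succeed. *We use no penalty, follow the actual trajectory, evaluate the network's own classifier against all classes, and obtain matching conditions for success and failure.* Like them, we apply Jensen's inequality within a class.

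**Two linear layers often have solvable dynamics.** Hyperbolic solutions for the square loss go back to Fukumizu (1998) and Saxe et al. (2014); see also Dominé et al. (2024). Garrod et al. (2025) treat the cross-entropy with orthogonal inputs. Simon et al. (2023) find exponential growth of leading kernel modes in self-supervised learning. Our block-matrix formulation comes from this tradition, and the output scale from Chizat et al. (2019). *The new difficulties are to control the softmax through the drop in the loss, and to show that classes seen in one pose do not destabilize the invariant features.*

## 3. Illustration: Learning to Ignore Contrast Reversal

Draw $C$ random unit vectors $x_1,\dots,x_C\in\mathbb R^d$, and let class $c$ be $\{x_c,-x_c\}$. Show the network every point except $-x_1$. The network consists of a wide layer of centered random ReLU features followed by two trained linear layers, with the output multiplied by $\beta\ge(\log C)^6$.

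No point of the sphere is farther from $x_1$ than $-x_1$, so local geometry gives the worst possible advice. Corollary 6 shows that the outcome changes abruptly at

$$C\log^2C\approx3.95\,\beta^2d^2 .$$

Below this value, class 1 has the smallest of all $C$ logits at $-x_1$. Above it, class 1 has the largest.

The mechanism has two parts. Summing the gradient over a complete orbit cancels the features that are not invariant. The two linear layers then amplify the remaining features exponentially, at a rate proportional to $\sqrt C$. The rate at which a single example is memorized does not grow with $C$. With enough classes, the shared invariant features therefore win the race.

## 4. A Feature-Learning Theory of Symmetry Transfer

### 4.1 General Definitions

**Definition 1 (Partially observed orbits).** Let $G$ be a compact group with Haar probability measure $dg$, and let $\rho:G\to O(q)$ be a continuous representation. Inputs are matrices $x\in\mathbb R^{q\times n}$ of unit Frobenius norm. We write

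$$d=qn,\qquad gx=\rho(g)x,\qquad t_g=\operatorname{tr}\rho(g)/q .$$

Seeds $x_1,\dots,x_C$ are independent and uniform on this sphere, and class $c$ is the orbit $Gx_c$. The first $p$ classes are seen in one pose, so their training distribution is $\mu_c=\delta_{x_c}$. For $c>p$, $\mu_c$ is the law of $gx_c$ under Haar measure.

Examples are clouds of $n$ points under $SO(3)$, and images on $n$ concentric rings under cyclic rotation.

**Definition 2 (Network).** Let $\kappa(t)=\sum_{i\ge1}a_it^i$ be Hölder continuous on $[-1,1]$, with $a_i\ge0$ and $\kappa(1)=1$. Let

$$k(x,y)=\kappa(x\cdot y)-\lambda_0=\langle\phi(x),\phi(y)\rangle_{\mathcal H},$$

where the constant $\lambda_0$ gives $\phi$ mean zero on the sphere. The logits are

$$f(x)=\beta AW\phi(x),\qquad W:\mathcal H\to\mathbb R^{n_h},\quad A\in\mathbb R^{C\times n_h},\quad n_h\ge C .$$

Initially $W=0$ and $A$ has orthonormal rows.

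The embedding $W\phi(x)$ is the usual infinite-width model of a backbone with centered tangent kernel $k$ and zero initial output (Jacot et al., 2018; for its composition with further layers, see Littwin et al., 2021). Letting $\beta\to\infty$ freezes $A$ and gives the kernel machine with kernel $k$. Nothing in the network depends on $G$.

**Definition 3 (Training).** With $\pi(x)=\operatorname{softmax}f(x)$, both $A$ and $W$ follow the gradient flow of

$$L=-\frac1C\sum_c\mathbb E_{x\sim\mu_c}\log\pi_c(x).$$

Training stops when $L$ first reaches an arbitrary fixed level $\eta\in(0,1)$.

**Definition 4 (Invariant kernel and gain).** Let $j=1$ if $\rho$ has a nonzero fixed vector, and $j=2$ otherwise. Assume $a_j>0$. Set

$$k_G(x,y)=a_j\int(x\cdot gy)^j\,dg,\qquad \kappa_*=a_j\int t_g^{\,j}\,dg,\qquad\bar\kappa=\int\kappa(t_g)\,dg,$$

$$\sigma=\sqrt{j!\,a_j\,C/d^{\,j}},\qquad\gamma=\frac{\sigma\log C}{\beta}.$$

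Let $S,T>0$ be the solutions of

$$(1-\kappa_*)S+\tfrac{\kappa_*}2\sinh2S=\gamma=(\bar\kappa-\kappa_*)T+\tfrac{\kappa_*}2\sinh2T .$$

The *gain* is

$$\Lambda(\gamma)=\frac{\cosh T\,\sinh S}{S}-1 .$$

The number $q^i\int t_g^i\,dg$ is the dimension of the fixed space of $\rho^{\otimes i}$. It follows that $0<\kappa_*\le\bar\kappa\le1$ and $S\le T$. Both $S$ and $T$ increase with $\gamma$, so $\Lambda$ increases continuously from $0$ to $\infty$.

### 4.2 The Learned Kernel and Its Error

Throughout, $G,\rho,\kappa,\eta$ and $\alpha\in(0,1)$ are fixed, and $d\to\infty$ with

$$d^\alpha\le C\le d^{1/\alpha},\qquad1\le p\le C^{1-\alpha},\qquad\beta\ge1 .$$

**Theorem 5.** *Suppose that $\max(\beta,\sigma)\ge\sqrt p\,(\log C)^6$. With probability tending to one, training stops within time $O(C\log C/\beta^2)$, and the trained network has the following properties.*

1. *For every class $c\le p$, uniformly over the sphere,*
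$$f_c(x)=\frac{S\log C}{\gamma}\Big[k(x_c,x)+\Lambda(\gamma)\,k_G(x_c,x)\Big]+O(\log\log C).\tag{1}$$
2. *On every orbit $Gx_c$, the logits of all other classes are uniformly $o(1)$. If $c>p$, then $f_c=\log C+O(1)$ on $Gx_c$.*
3. *If $\gamma\ge\log^2C$, the network is asymptotically invariant on the whole sphere: $\sup_{c,g,x}|f_c(gx)-f_c(x)|\to0$.*

The proof is in Appendix C. Lemma 8 below shows that $x_c\cdot gx_c$ is close to $t_g$. Hence (1) gives, for $c\le p$,

$$f_c(gx_c)=z(g)\log C+O(\log\log C),\qquad z(g)=\frac S\gamma\big[\kappa(t_g)+\kappa_*\Lambda\big].$$

At the identity, $z(e)\ge1$ because $T\ge S$. The relative error on an unseen pose is therefore

$$\boxed{\ \varepsilon(g):=1-\frac{f_c(gx_c)}{f_c(x_c)}=\frac{1-\kappa(t_g)}{1+\kappa_*\Lambda(\gamma)}+o(1).\ }\tag{2}$$

**Geometric interpretation.** The numerator is half the squared distance between the two poses in the initial feature space. It is the only quantity that matters in the kernel limit. The denominator records what was learned from the other classes. As $\gamma\to\infty$, we have $\kappa_*\Lambda\sim2\gamma/\log\gamma$. The error then vanishes however far apart the poses are.

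### 4.3 A Phase Transition

Let $\kappa_-=-\min_g\kappa(t_g)$. If $\kappa_->0$, define $\gamma_*$ by $\kappa_*\Lambda(\gamma_*)=\kappa_-$. Otherwise set $\gamma_*=0$.

**Corollary 6.** *Under the assumptions of Theorem 5, the following hold with probability tending to one.*

- *If $\liminf\gamma>\gamma_*$, every pose of every class is classified correctly.*
- *If $\limsup\gamma<\gamma_*$, there is a fixed nonempty open set of $g$ on which, for every $c\le p$, class $c$ has the smallest of all logits at $gx_c$.*

*The threshold is thus $C\log^2C=\gamma_*^2\,\beta^2d^{\,j}/(j!\,a_j)$.*

**Proof.** We have $z(g)=z(e)\,\frac{\kappa(t_g)+\kappa_*\Lambda}{1+\kappa_*\Lambda}$, where $z(e)\ge1$ and the fraction is nondecreasing in $\Lambda$. In the first case, $z$ is bounded below by a positive constant. In the second, it is bounded above by a negative constant near a minimizer of $\kappa(t_g)$. Part 2 of Theorem 5 handles the competing logits and the fully observed classes. ∎

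### 4.4 Case Studies with ReLU Networks

Let $\kappa_0(t)=1-\frac1\pi\arccos t$ and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$. The random-feature and tangent kernels of a bias-free ReLU MLP satisfy (Bietti and Mairal, 2019)

$$\Sigma_0=\Theta_0=t,\qquad\Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad\Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1}.$$

Both $\kappa_0$ and $\kappa_1$ are nonnegative, increasing and Hölder, with nonnegative Taylor coefficients. By induction, for $l\ge1$ these kernels have positive linear and quadratic coefficients, and are smaller at every $t<0$ than at $0$. After subtracting the value at $0$ and rescaling, they satisfy our assumptions.

If $\rho$ has no fixed vector, then $\int t_g\,dg=0$, so some $t_g$ is negative. *Hence $0<\gamma_*<\infty$ for every such group and every depth.*

**Contrast reversal.** For the kernel $\Sigma_1$, we have $\kappa_*=a_2=1/(2\pi-2)$ and $\kappa(-1)=-2\kappa_*$. The threshold is $\Lambda=2$. Numerically this gives $\gamma_*\approx1.358$ and the constant in Section 3.

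**Rotated images.** For the regular representation of the cyclic group of order $N$, we have $j=1$ and $t_g=0$ for $g\ne e$. Every unseen rotation has error $1/(1+a_1\Lambda/N)+o(1)$.

**Three-dimensional objects.** For $SO(3)$ acting on point clouds, $k_G(x,y)=\frac{a_2}3\langle x^\top x,y^\top y\rangle$. The network learns to compare the Gram matrices of the clouds. At large gain, it therefore also identifies mirror images.

### 4.5 Extension to Few Classes at Any Output Scale

Lowering $\beta$ strengthens feature learning and lowers the threshold. It cannot, however, replace the classes.

**Theorem 7.** *Let $p=1$, $C\le d^{\,j-\alpha}$ and $1\le\beta\le(\log C)^6$. With probability tending to one, training stops and $\varepsilon(g)=1-\kappa(t_g)+o(1)$ uniformly in $g$.*

The proof is in Appendix D. Together, the two theorems determine the exponent for $p=1$ and all $\beta\ge1$. Fix any $\alpha'>0$.

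- If $C\le\beta^2d^{\,j-\alpha'}$, the error is asymptotically that of the kernel machine.
- If $C\ge\beta^2d^{\,j+\alpha'}$, the error vanishes and the network is asymptotically invariant everywhere.

## 5. Discussion

**Supervised training can learn a symmetry that is absent from the architecture.** It needs no pairing of poses, invariance penalty or list of candidate groups. At any fixed output scale, enough classes take the network out of the kernel regime.

**Why does kernel regression miss the effect?** For finite $G$, the rows of $AW$ stay in the span of the training features under any loss. If square-loss training interpolates the labels, the result is therefore exactly kernel regression, for every $\beta$. The cross-entropy does not prescribe every logit, and this leaves room for the invariant term in (1).

**What is not proved?** The embedding is linear and wide, the features are centered, and the seeds are uniform. We do not treat a nonlinearity between $W$ and $A$, or the infinite-time limit. The window $C=d^{\,j+o(1)}$ at polylogarithmic $\beta$ is only partly covered. Our error bounds decay slowly, so the constants are asymptotic predictions, and we have not tested them on finite networks.

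## Appendix A. Geometry of Random Orbits

Write $m=\log C$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters. The symbol $\xi$ denotes a scalar, vector or operator of norm $O(d^{-b})$, where $b>0$ may change from line to line. It absorbs factors $d^{o(1)}$. Unmarked norms of operators are operator norms.

The maps $\phi(x)\mapsto\phi(gx)$ define a unitary action of $G$ on $\mathcal H$. Let $\Pi$ project onto its fixed vectors. Let $P_l$ project onto the spherical harmonics of degree $l$, and put $P=P_j\Pi$. Define

$$\bar\phi_c=\Pi\phi(x_c)=\int\phi(gx_c)\,dg,\qquad\psi_c=\mathbb E_{\mu_c}\phi .$$

Let $\bar\Phi:\mathcal H\to\mathbb R^C$ have rows $\bar\phi_c$.

**Lemma 8.** *With probability tending to one, uniformly in all arguments:*

- (A1) $\langle P\phi(x),\phi(y)\rangle=k_G(x,y)+O(1/d)$.
- (A2) $x_c\cdot gx_{c'}=t_g\mathbf 1_{c=c'}+O(\sqrt{m/d})$.
- (A3) $\|\bar\Phi^*\bar\Phi-\sigma^2P\|\lesssim\sigma^2/d+\sigma\sqrt m+m$.
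- (A4) $\|\sum_c\bar\phi_c\|\le\sqrt{Cm}$.

**Proof.** Expand $\kappa=\sum_{l\ge0}\lambda_lN_lQ_l$. Here $N_l$ is the dimension of the degree-$l$ harmonics, and $Q_l$ is the Gegenbauer polynomial with $Q_l(1)=1$. Then $\lambda_l=\mathbb E[\kappa(t)Q_l(t)]\ge0$, where $t$ is one coordinate of a uniform unit vector.

We have $Q_1=t$, $Q_2=(dt^2-1)/(d-1)$ and $\mathbb Et^{2i}\lesssim d^{-i}$ for $i\le3$. The monomial $a_jt^j$ contributes $a_j+O(1/d)$ to $\lambda_jN_j$. Higher monomials of the same parity contribute at most $2N_j\mathbb Et^{2j+2}=O(1/d)$ in total, and the others contribute nothing. Averaging $\lambda_jN_jQ_j(x\cdot gy)$ over $g$ gives (A1). Also $0\le\lambda_0\le\mathbb Et^2=1/d$.

For (A2), write $x_c\cdot gx_{c'}=\operatorname{tr}(\rho(g)x_{c'}x_c^\top)$. Each entry of the $q\times q$ matrix $x_{c'}x_c^\top$ is 2-Lipschitz in $x_c$, and the mean of this matrix over $x_c$ is $\mathbf 1_{c=c'}I/q$. Concentration on the sphere and a union bound give the claim.

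For (A3), let $V=C\,\mathbb E\bar\phi_c\bar\phi_c^*=C\sum_{l\ge1}\lambda_lP_l\Pi$. If $j=2$, then $P_1\Pi=0$. For $l>j$, we have $\lambda_l\le1/N_l\lesssim d^{-j-1}$. Hence $\|V-\sigma^2P\|\lesssim\sigma^2/d$.

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). For independent centered symmetric matrices with $\|Z_c\|\le1$ and $\sum_c\mathbb EZ_c^2\preceq V$, and for $s\ge\|V\|^{1/2}+1/3$,

$$\Pr\Big(\Big\|\sum_c Z_c\Big\|\ge s\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-s^2/2}{\|V\|+s/3}\Big).$$

Apply it to $Z_c=\bar\phi_c\bar\phi_c^*-V/C$, truncated to finitely many degrees, and pass to the limit. Since $\operatorname{tr}V/\|V\|\lesssim d^{\,j}$, a large multiple of $\sigma\sqrt m+m$ suffices for $s$.

Finally, the $\bar\phi_c$ are independent and centered, with norm at most one. Markov's inequality gives (A4). ∎

From now on we work on this event, and all arguments are deterministic. For points $x,y$ on different orbits, both $k(x,y)$ and $\langle P\phi(x),\phi(y)\rangle$ are $\xi$. On the orbit of class $c$, Hölder continuity gives

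$$\langle P\psi_c,\phi(gx_c)\rangle=\kappa_*+\xi,\qquad
\langle\psi_c,\phi(gx_c)\rangle=\begin{cases}\kappa(t_g)+\xi,&c\le p,\\ \bar\kappa+\xi,&c>p.\end{cases}\tag{3}$$

## Appendix B. Two Properties of the Gradient Flow

The flow exists for all time, since the gradient is Lipschitz on bounded sets and the parameters move at most $\sqrt{tL(0)}$ by time $t$. The embedding stays in the row space of $A(0)$, so we may take $n_h=C$ and $A(0)=I$.

Let $\ell(u)$ be a continuous function with $1\lesssim\ell\le1$, to be chosen later. Change time by $du/dt=\beta\ell(u)/C$. The flow becomes

$$A'=DW^*,\qquad W'=A^*D,\qquad D=\frac1\ell\sum_c\mathbb E_{\mu_c}\big[(e_c-\pi(x))\,\phi(x)^*\big].$$

Split the sum as $D=D_{\rm one}+D_{\rm full}$, according to whether $c\le p$. Put

$$B=AW,\qquad b_c=B^*e_c,\qquad r_c=D^*e_c,\qquad W^\perp=W(I-\Pi).$$

The first lemma represents the network exactly through an evolving feature map.

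**Lemma 9.** *Define operators $Y(u)$ on $\mathcal H$ by $Y(0)=I$ and $Y'(u)=\int_0^uD(u)^*D(s)Y(s)\,ds$. Then $\|A\|=\|Y\|$ and*

$$B(u)=\int_0^uD(s)Y(s)Y(u)^*\,ds.\tag{4}$$

**Proof.** Let $X=\int_0^uDY$, and set

$$U=\begin{pmatrix}A&X\\W^*&Y\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}0&D\\D^*&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

Then $U'=\mathcal DU$ and $U(0)=I$. Since $\mathcal DJ+J\mathcal D=0$, both $UJU^*$ and $J$ solve $Z'=\mathcal DZ+Z\mathcal D$ with $Z(0)=J$. They therefore coincide. Their blocks give $AW=XY^*$ and $YY^*=I+W^*W$. Differentiation also gives $A^*A=I+WW^*$, so $\|A\|=\|Y\|$. ∎

Call $f_{c'}(x)$ a *wrong logit* if $x\in Gx_c$ and $c'\ne c$. Write $\operatorname{sig}(y)=1/(1+e^{-y})$ and $M=I-\mathbf 1\mathbf 1^\top/C$, and put $v_c=\ell^{-1}\mathbb E_{\mu_c}(1-\pi_c)$.

**Lemma 10.** *Suppose that all wrong logits lie in $[-1,1]$ during $[0,u]$, and that $\beta\|Y(u)\|\int_0^u\|Y\|\le d^{o(1)}$. Then at time $u$:*

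- (a) *$r_c=\ell^{-1}\mathbb E_{\mu_c}[(1-\pi_c)\phi]+\xi$, and $\|D_{\rm one}\|_F\lesssim\sqrt p$.*
- (b) *$1-\pi_c(x)=\operatorname{sig}(m-f_c(x)+\xi)$ on $Gx_c$.*
- (c) *The matrix $R$ with columns $\ell^{-1}\mathbb E_{\mu_c}(e_c-\pi)$ satisfies $D\Pi=R\bar\Phi$ and $R=M\operatorname{diag}(v)+\xi$.*

**Proof.** Every wrong class has probability $O(1/C)$. The contribution of the other classes to $r_c$ thus has squared norm $\lesssim C^{-2}(C+C^2\xi)=\xi$. Row $c$ of $D_{\rm one}$ has norm $\lesssim\mathbf 1_{c\le p}+p/C$. This proves (a), at all times up to $u$.

By (a), the rows of $D$ are bounded and have pairwise inner products $\xi$. Hence $\|D\|\le\sqrt C\,\xi$, and (4) gives $\|f(x)\|_2\le\sqrt C\,\xi$. For $x\in Gx_c$, it follows that

$$Z(x):=\sum_{c'\ne c}e^{f_{c'}(x)}=C(1+\xi),$$

which is (b).

Write $e_c-\pi=(1-\pi_c)(e_c-\tilde\pi)$, where $\tilde\pi_c=0$ and $\tilde\pi_{c'}=e^{f_{c'}}/Z$ otherwise. The same bounds give $\|\tilde\pi-\mathbf 1/C\|_2\le\xi/\sqrt C$. Summing squares over the columns gives $\|R-M\operatorname{diag}(v)\|_F\le\xi$. The identity $D\Pi=R\bar\Phi$ holds because $\Pi\phi=\bar\phi_c$ on $Gx_c$. ∎

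We also need three facts about the loss of the fully observed classes,

$$\mathcal L(B)=-\sum_{c>p}\mathbb E_{\mu_c}\log\pi_c,\qquad\nabla\mathcal L(B)=-\beta\ell D_{\rm full}.$$

It is convex, and Jensen's inequality over each orbit gives $\mathcal L(B\Pi)\le\mathcal L(B)$. At $B\Pi$, the residual is constant on each orbit. Therefore

$$\langle D_{\rm full},B-B\Pi\rangle\le0,\qquad\nabla\mathcal L(B\Pi)(I-\Pi)=0.\tag{5}$$

Let $\mathcal B$ be the convex set of operators whose wrong logits on the fully observed orbits lie in $[-2,2]$. It contains $B\Pi$ whenever it contains $B$. The Hessian of the cross-entropy is a variance under $\pi$, which is at most a second moment. On $\mathcal B$, we have $\sum_{c>p}\mathbb E_{\mu_c}\pi_{c'}\lesssim1$ for each $c'$. Hence, on $\mathcal B$,

$$\nabla^2\mathcal L[V,V]\lesssim\beta^2\sum_{c'}\sup_x\,(V\phi(x))_{c'}^2\le\beta^2\|V\|_F^2,\tag{6}$$

where $x$ ranges over the fully observed orbits.

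## Appendix C. Derivation of the Learned Kernel

We prove Theorem 5 by comparing the flow with a reference trajectory.

### C.1 The Reference Trajectory

Define

$$F(u)=\beta\Big[(\bar\kappa-\kappa_*)u+\kappa_*\frac{\sinh2\sigma u}{2\sigma}\Big].$$

Define $F_1\ge F$ in the same way, with $1$ in place of $\bar\kappa$. The times $u_S=S/\sigma$ and $u_T=T/\sigma$ satisfy $F_1(u_S)=F(u_T)=m$. Choose

$$\ell=\operatorname{sig}(m-F),\qquad F(u_*)=m+\log(4/\eta),\qquad\omega=\sigma+1/u_* .$$

Then $\ell\ge\eta/5$ on $[0,u_*]$. For $0<u\le u_*$, we have

$$\omega\gtrsim\sqrt p\,m^5,\qquad\omega u_*\lesssim m,\qquad\beta e^{2\sigma u_*}\lesssim m\omega,\qquad\int_0^ue^{\sigma s}ds\le\frac{2e^{\sigma u}}\omega,\tag{7}$$

$$F'\gtrsim\omega F,\qquad F_1'\gtrsim\omega F_1.\tag{8}$$

To check these, start from $\beta\sinh(2\sigma u_*)/(2\sigma)\lesssim m$. This gives $u_*\lesssim m/\beta$ and $\sigma u_*\lesssim m$, and hence the first two bounds. The third uses $e^y\le(1+2y)\sinh(y)/y$. The fourth uses $\min(u_*,1/\sigma)\le2/\omega$. For (8), use $2\sigma\coth2\sigma u\ge\max(2\sigma,1/u)$.

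Set $w_c=1$ for $c>p$ and $w_c=v_c$ for $c\le p$, so that $0\le w_c\lesssim1$. Let

$$Y_0(u)=I+(\cosh\sigma u-1)P,\qquad\hat b_c(u)=\int_0^uY_0(u)Y_0(s)\,\psi_c\,w_c(s)\,ds,$$

$$\delta(u)=\beta\max_c\sup_{s\le u}\|b_c(s)-\hat b_c(s)\|,\qquad\Delta(u)=e^{F(u)-m}\delta(u)+m^{-4}.$$

### C.2 Stability

We show that $\delta(u_*)\lesssim m^{-2}$. Work on the maximal initial subinterval of $[0,u_*]$ on which

$$\delta\le\tfrac12,\qquad\|Y(u)\|\le2e^{\sigma u}.\tag{9}$$

There, $\Delta$ is nondecreasing and bounded.

**Step 1: rows of $D$.** By (3) and (7), wrong logits have absolute value at most $\delta+\xi$. For $c>p$, the correct logit is within $\delta+\xi$ of $F$ on $Gx_c$. In particular, Lemma 10 applies.

Since $0\le(\log\operatorname{sig})'(y)\le e^{-y}$, part (b) gives $(1-\pi_c(x))/\ell=1+O(\Delta)$ on every fully observed orbit. With part (a), this yields

$$\|r_c-w_c\psi_c\|\lesssim\Delta\quad\text{for all }c,\qquad|v_c-1|\lesssim\Delta\quad\text{for }c>p.\tag{10}$$

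**Step 2: the non-invariant part of $D$.** By (5), the fully observed classes cannot increase $\|W^\perp\|_F$:

$$\tfrac12\big(\|W^\perp\|_F^2\big)'=\langle D,B-B\Pi\rangle\le\|D_{\rm one}\|_F\,\|A\|\,\|W^\perp\|_F .$$

Lemmas 9 and 10 and (7) then give $\|W^\perp\|_F\lesssim\sqrt p\,e^{\sigma u}/\omega$, and so $\beta\|B-B\Pi\|_F\lesssim\sqrt p\,m$. Compare the gradients at $B$ and $B\Pi$ using (5) and (6), and add $D_{\rm one}$. We obtain

$$\|D(I-\Pi)\|_F\lesssim\sqrt p\,m\lesssim\omega m^{-4}.$$

**Step 3: the invariant part of $D$.** By (A3), $\|\bar\Phi\|\lesssim\omega$. By (10),

$$\|(\operatorname{diag}(v)-I)\bar\Phi\|\lesssim\omega\Delta+\sqrt p .$$

By (A4), $\|(M-I)\bar\Phi\|\le\sqrt m$. Lemma 10(c) and Step 2 now give $\|D-\bar\Phi\|\lesssim\omega\Delta$. Using (A3) again,

$$\|D(u)^*D(s)-\sigma^2P\|\lesssim\omega^2\Delta(u)\qquad(s\le u).$$

**Step 4: closing the estimate.** Step 3 shows that

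$$Y'=\sigma^2P\int_0^uY+\mathcal R,\qquad\|\mathcal R(u)\|\lesssim\omega\Delta(u)e^{\sigma u}.$$

The operator $Y_0$ solves the same equation without $\mathcal R$, so $Y-Y_0=\int_0^uY_0(u-s)\mathcal R(s)\,ds$. With $\mathcal I(u)=\omega\int_0^u\Delta$, this gives

$$\|Y(u)-Y_0(u)\|\lesssim e^{\sigma u}\,\mathcal I(u).$$

By (4), $b_c(u)=\int_0^uY(u)Y(s)^*r_c(s)\,ds$. Together with (10), this yields

$$\|b_c(u)-\hat b_c(u)\|\lesssim\int_0^ue^{\sigma(u+s)}\big(\mathcal I(u)+\Delta(s)\big)\,ds\lesssim e^{2\sigma u}\,\mathcal I(u)/\omega .$$

By (7), we conclude that

$$\delta(u)\lesssim m\,\mathcal I(u)\lesssim m^{-2}+m\omega\int_0^ue^{F(s)-m}\,\delta(s)\,ds.$$

The coefficient in this inequality is large only during the short drop in the loss. Split the integral at $F=m/2$, and use (8) on the second part:

$$m\omega\int_0^{u_*}e^{F-m}\lesssim m^2e^{-m/2}+\int_0^{u_*}e^{F-m}F'\lesssim1.$$

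Grönwall's inequality gives $\delta\lesssim m^{-2}$, and then $\mathcal I\lesssim m^{-3}$. Both inequalities in (9) are therefore strict for large $d$. By continuity, they hold on all of $[0,u_*]$.

### C.3 The Classes Seen in One Pose

Fix $c\le p$. We show that $w_c$ switches from one to zero near $u_S$:

$$\int_0^{u_*}\big|w_c-\mathbf 1_{[0,u_S]}\big|\lesssim\frac{\log m}{m\omega}.\tag{11}$$

Let

$$\chi(u,s)=1-\kappa_*+\kappa_*\cosh\sigma u\cosh\sigma s,\qquad y(u)=\beta\int_0^u\chi(u,s)w_c(s)\,ds\ge0 .$$

By (3) and Section C.2, $f_c(x_c)=y+O(m^{-2})$. Hence $w_c=\operatorname{sig}(m-y+O(m^{-2}))/\ell$.

Let $u_0<u_S$ be the first time at which $\max(y,F_1)=m-2\log m$. Before $u_0$, we have $w_c=1+O(m^{-2})$, so $y=F_1+O(1/m)$. Both $y(u_0)$ and $F_1(u_0)$ thus exceed $m-3\log m$. By (8),

$$u_S-u_0\lesssim\frac{\log m}{m\omega}.$$

For $u\ge u_0$, put $\theta(u)=\int_{u_0}^uw_c$. The function $\chi$ increases in both arguments, and $\beta\chi(u_0,u_0)\ge F_1'(u_0)/2\ge c_0m\omega$ for a constant $c_0>0$. Hence $y\ge m-3\log m+c_0m\omega\theta$, and

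$$\theta'=w_c\lesssim e^{m-y}\le m^3e^{-c_0m\omega\theta}.$$

Integrating gives $e^{c_0m\omega\theta}\lesssim m^4\omega u_*\lesssim m^5$. Thus $\theta(u_*)\lesssim\log m/(m\omega)$.

The left side of (11) is at most $O(m^{-2}u_*)+(u_S-u_0)+\theta(u_*)$, which proves (11).

### C.4 The Trained Network

The first $p$ classes contribute $O(pm/C)=o(1)$ to the loss. By Section C.2 and Lemma 10(b),

$$L(u)=\log\big(1+e^{m-F(u)}\big)+o(1)$$

uniformly on $[0,u_*]$. Training therefore stops at some $\hat u<u_*$ with $F(\hat u)=m+O(1)$. The elapsed time is $O(Cu_*/\beta)=O(Cm/\beta^2)$. Step 1 now proves part 2 of the theorem.

By (8), $|\hat u-u_T|\lesssim1/(m\omega)$. For $c\le p$, replace $w_c$ by $\mathbf 1_{[0,u_S]}$ in $\beta\hat b_c(\hat u)$. By (7) and (11), this costs $O(\log m)$ in norm. Replacing $\hat u$ by $u_T$ then costs $O(1)$. Hence

$$\beta b_c=\frac\beta\sigma\Big[S\,\phi(x_c)+(\cosh T\sinh S-S)\,P\phi(x_c)\Big]+O(\log m).$$

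Here $\beta/\sigma=m/\gamma$, and the coefficient of $P\phi(x_c)$ is $O(m)$. Pairing with $\phi(x)$ and using (A1) proves (1).

Finally, $(I-\Pi)Y_0=I-\Pi$, so $\beta\|(I-\Pi)b_c\|\lesssim m^{-2}+\beta u_*$ for every $c$. Since $\sinh2\sigma u_*\lesssim\gamma$, the assumption $\gamma\ge m^2$ gives $\beta u_*\lesssim m\log\gamma/\gamma\to0$. This proves part 3. ∎

## Appendix D. Derivation for Few Classes

We prove Theorem 7. Take $\ell\equiv1$ and $u_*=K\log m$, with $K$ a large constant. Let $\Psi$ have rows $\psi_c$. By (A3), $\|\Psi\|\lesssim\sqrt m$.

For $c\ne c'$, at least one of $\psi_c,\psi_{c'}$ is invariant. Hence, by (A2),

$$\langle\psi_c,\psi_{c'}\rangle=\int k(x_c,gx_{c'})\,dg=O\big((m/d)^{j/2}\big).$$

For $j=2$, this uses that the linear term of $\kappa$ integrates to zero. Since $C\le d^{\,j-\alpha}$, it follows that $\Psi\psi_c=\|\psi_c\|^2e_c+\xi$.

Work on the maximal initial subinterval of $[0,u_*]$ on which wrong logits lie in $[-1,1]$ and $\|D\|\le m^{2/3}$. Both conditions hold at $u=0$, where $D=M\Psi$. On this interval, $\|U\|\le\exp(m^{2/3}u_*)=d^{o(1)}$, so Lemma 10 applies.

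**Step 1: the other classes barely react to class 1.** Let

$$\tilde W=\int_0^uA^*D_{\rm one}(I-\Pi),\qquad\tilde B=B\Pi+A\tilde W .$$

Then $A\tilde W=\zeta\,((I-\Pi)\phi(x_1))^*$ for a vector $\zeta$ of norm at most $d^{o(1)}$. On the fully observed orbits, $\langle(I-\Pi)\phi(x_1),\phi(x)\rangle=\xi$. Therefore $\tilde B\in\mathcal B$. The first bound in (6) and the Cauchy–Schwarz inequality for the Hessian give

$$\|\nabla\mathcal L(\tilde B)-\nabla\mathcal L(B\Pi)\|_F\le\xi .$$

Monotonicity of $\nabla\mathcal L$ and (5) now yield

$$\begin{aligned}\tfrac12\big(\|W^\perp-\tilde W\|_F^2\big)'&=-\beta^{-1}\langle\nabla\mathcal L(B),B-\tilde B\rangle\\&\le-\beta^{-1}\langle\nabla\mathcal L(\tilde B)-\nabla\mathcal L(B\Pi),B-\tilde B\rangle\le\xi\,\|W^\perp-\tilde W\|_F .\end{aligned}$$

Thus $\|B-\tilde B\|_F\le\xi$. By (5) and (6), $D_{\rm full}(I-\Pi)=\xi$. Lemma 10(c) then gives $D=M\operatorname{diag}(v)\Psi+\xi$. In particular,

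$$\|D\|\lesssim\sqrt m,\qquad D^*e_c=v_c\psi_c+\xi,\qquad D\psi_c=v_c\|\psi_c\|^2e_c+\xi.\tag{12}$$

**Step 2: the classes decouple.** Let $\hat\psi_c=\psi_c/\|\psi_c\|$ and $\tau_c=\|\psi_c\|\int_0^uv_c$. By (12), the pair $(\cosh\tau_c\,e_c,\ \sinh\tau_c\,\hat\psi_c)$ solves the linear equation for $(Ae_c,W^*e_c)$ up to an error $\xi$. Grönwall's inequality costs a factor $d^{o(1)}$, so

$$W^*e_c=\sinh\tau_c\,\hat\psi_c+\xi .$$

Also by (12), $(A^*e_c)'=\tau_c'\,W\hat\psi_c+\xi$ and $(W\hat\psi_c)'=\tau_c'\,A^*e_c+\xi$. Hence $A^*e_c=\cosh\tau_c\,e_c+\xi$, and

$$b_c=W^*A^*e_c=\tfrac12\sinh(2\tau_c)\,\hat\psi_c+\xi.\tag{13}$$

All wrong logits are therefore $\xi$. Together with (12), this extends the interval to $[0,u_*]$.

**Step 3: stopping.** On the training examples of class $c$, the correct logit is $y_c+\xi$, where $y_c=\frac\beta2\|\psi_c\|\sinh2\tau_c$ is nondecreasing.

Suppose that $y_c(u_*)<m+\log(4/\eta)$. Then $v_c\ge\eta/6$ throughout. Since $\|\psi_c\|^2\ge\bar\kappa-o(1)$, this forces $y_c(u_*)>2m$ for large $K$, a contradiction. So training stops at some $\hat u\le u_*$.

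Suppose next that $y_1(\hat u)<m/4$. Then $v_1=1-\xi$ up to $\hat u$. Since $\|\psi_c\|\le\|\psi_1\|$ and $v_c\le1$, we would have $y_c(\hat u)<m/2$ for every $c$. The loss would then exceed $\eta$. Hence $y_1(\hat u)\ge m/4$.

Equations (13) and (3) now give $f_1(gx_1)/f_1(x_1)=\kappa(t_g)+o(1)$, uniformly in $g$. ∎
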